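# A short proof that the method of generalized potentials solves the linear network synthesis problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kosorukov's method of generalized potentials finds the cheapest linear expansion of arc capacities that allows a network to meet given demands. We give a short, self-contained proof that the method, with minor corrections to its printed description, never loops and stops at an optimal solution. The proof applies to real data with positive expansion coefficients, nonnegative initial capacities and demands, and all nodes reachable from the source. It needs neither an orientation condition on the spanning tree nor a rule for breaking ties. Zero coefficients are handled by a penalty.

**Key-Words:** network synthesis, method of potentials, network simplex method, degeneracy, finite termination, spanning tree.

## 1 Introduction

The method of potentials solves a transportation problem by passing from one spanning tree to another. A step may change the tree without changing the flow, so finiteness requires an argument. Kosorukov [1] extended the method to networks whose capacities grow linearly with the resources invested in them (see also [2]). The main result of [1] is that this extension reaches an optimal solution after finitely many steps. The present paper gives a simpler proof of that result.

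The shortest earlier argument known to us uses the strongly feasible trees of Cunningham [3] and of Barr, Glover and Klingman [4]; see [5, Section 11.6]. Orlin [6] related it to the lexicographic rule, and piecewise linear costs are treated in [7, 8]. To apply it here, one splits every arc into a costless and a paid copy and prescribes a rule for the leaving arc. One then proves that each pivot preserves strong feasibility, uses this property to locate the leaving arc of a degenerate pivot, and concludes that the potentials move monotonically. The argument must also be adapted to the steps of [1], which can send flow around a cycle that is blocked in the split network.

Our proof has no splitting, no tie-breaking rule and no strong feasibility to preserve. We give a large finite price to withdrawing flow from an empty arc, after which the orientation of the tree no longer matters. A single observation about tree paths (Statement 2) then shows both that a step is always available and that a degenerate step lowers the potentials.

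The ingredients have earlier sources. The two kinds of step are Kosorukov's. Measuring progress by the cost and then by the sum of potentials comes from Cunningham's argument. The large price is the familiar exact penalty, and the alternative "negative cycle or smaller labels" is that of label-correcting algorithms for shortest paths [5, Chapter 5]. Our contribution is to combine them so that the orientation condition and its case analysis disappear.

We work with Gale's model of supply and demand [9] in the single-source form used in [1]. A root with unlimited supply is joined to each production node by an arc, and the capacity of that arc represents the production capacity of the node.

## 2 Problem Formulation

Consider a finite directed graph without loops, with arc set $\Gamma$ and root $0$. Arc $j$ leads from $n_1(j)$ to $n_2(j)$. As in [1], every node is assumed reachable from the root by a directed path. The data are real numbers $a_j>0$ and $b_j\ge0$ for the arcs, and demands $d_i\ge0$ for the nodes $i\ne0$. The synthesis problem is

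$$
\begin{gathered}
\min\sum_{j\in\Gamma}x_j,\\
\sum_{j:\,n_2(j)=i}y_j-\sum_{j:\,n_1(j)=i}y_j=d_i\quad(i\ne0),\\
y_j-a_jx_j\le b_j,\qquad x_j\ge0,\qquad y_j\ge0\quad(j\in\Gamma).
\end{gathered}\tag{1}
$$

A nonnegative vector $y$ satisfying the balance equations is called a *flow*.

For numbers $\lambda_i$ on the nodes, with $\lambda_0=0$, write $p_j=\lambda_{n_2(j)}-\lambda_{n_1(j)}$. The dual problem is

$$
\max\Big(\sum_{i\ne0}\lambda_id_i-\sum_{j\in\Gamma}\mu_jb_j\Big),\qquad p_j\le\mu_j,\quad 0\le\mu_j\le 1/a_j\quad(j\in\Gamma).\tag{2}
$$

*Statement 1.* Feasible solutions $(x,y)$ of (1) and $(\lambda,\mu)$ of (2) are both optimal if, for every arc $j$,

$$
x_j>0\Rightarrow\mu_j=1/a_j,\qquad y_j-a_jx_j<b_j\Rightarrow\mu_j=0,\qquad y_j>0\Rightarrow\mu_j=p_j.\tag{3}
$$

*Proof.* Any two feasible solutions satisfy

$$
\sum x_j\ \ge\ \sum\mu_ja_jx_j\ \ge\ \sum\mu_j(y_j-b_j)\ \ge\ \sum p_jy_j-\sum\mu_jb_j\ =\ \sum\lambda_id_i-\sum\mu_jb_j .
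$$

Conditions (3) turn the three inequalities into equalities. ∎

## 3 Problem Solution

### 3.1 The algorithm

Put

$$
M=\sum_{j\in\Gamma}\frac1{a_j},\qquad f_j(t)=\max\Big\{-Mt,\ 0,\ \frac{t-b_j}{a_j}\Big\}.
$$

The least resources that support a flow $y$ are $x_j=f_j(y_j)$. We always choose $x$ in this way, so the cost is $F(y)=\sum f_j(y_j)$. The convex function $f_j$ has corners at $0$ and $b_j$, which may coincide.

*Definition 1.* Arc $j$ is *free* if $y_j\notin\{0,b_j\}$.

*Definition 2.* Every arc $j$ gives two *moves*. The forward move goes from $n_1(j)$ to $n_2(j)$ and the backward move goes the opposite way. Their *prices* $c$ are, respectively,

$$
f_j'(y_j+)=\begin{cases}0,&y_j<b_j,\\ 1/a_j,&y_j\ge b_j,\end{cases}
\qquad
-f_j'(y_j-)=\begin{cases}M,&y_j=0,\\ 0,&0<y_j\le b_j,\\ -1/a_j,&y_j>b_j.\end{cases}
$$

The sum of these two prices is nonnegative, and it is zero for a free arc.

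*Definition 3.* A *state* is a pair $(y,T)$, where $y$ is a flow and $T$ is a spanning tree, with arcs directed arbitrarily, that contains all free arcs. The *potential* $\lambda_i$ is the total price of the tree path from $0$ to $i$. A move $e$ from $u$ to $v$ has *reduced price* $r(e)=c(e)+\lambda_u-\lambda_v$, and is *tight* if $r(e)=0$.

We picture the root at the top. Every move down the tree is tight by definition. The reduced price of a move up the tree is therefore the sum of the two prices of its arc. It is nonnegative, and it is zero if the arc is free.

The algorithm stops if all reduced prices are nonnegative. Otherwise it chooses any move $e$, from $u$ to $v$, with $r(e)=-\Delta<0$. By the preceding paragraph, the arc $j_0$ of this move is outside $T$.

Let $H$ be the cycle formed by $e$ and the tree path from $v$ to $u$, and let $E$ be its total price. Climb from $v$ towards the root along free arcs for as long as possible. Let $w$ be the node reached, and let $S$ consist of $w$ and its descendants. The algorithm makes one of the following steps.

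- **Flow step, allowed if $E<0$.** Send around $H$ the least positive amount $Y$ that brings the flow on some arc of $H$ to a corner. Add $j_0$ to $T$ and delete any arc of $H$ that is now not free, possibly $j_0$ itself.
- **Tree step, allowed if $u\notin S$.** In this case $w\ne0$, and the tree arc $g$ joining $w$ to its parent is not free. Replace $g$ by $j_0$ and keep the flow.

If both steps are allowed, either may be taken.

### 3.2 Finiteness and optimality

*Statement 2.* For every $i\in S$, the tree path from $v$ to $i$ has price $\lambda_i-\lambda_v$.

*Proof.* The path first goes up, no higher than $w$ and hence along free arcs, and then goes down. All its moves are therefore tight, and their prices telescope. ∎

In particular, if $u\in S$, then $E=c(e)+\lambda_u-\lambda_v=-\Delta<0$. **Thus at least one of the two steps is always allowed.**

*Statement 3.* A tree step produces a state in which the potentials on $S$ are smaller by $\Delta$ and the other potentials are unchanged.

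*Proof.* Deleting the non-free arc $g$ cuts off $S$, and $j_0$ reattaches it, so we obtain a state. Paths from the root to nodes outside $S$ are unchanged. The new path to $i\in S$ consists of the old path to $u$, the move $e$, and the tree path from $v$ to $i$. By Statement 2 its price is $\lambda_u+c(e)+\lambda_i-\lambda_v=\lambda_i-\Delta$. ∎

*Statement 4.* A flow step is well defined and produces a state of smaller cost.

*Proof.* Since $E<0$, some move of $H$ has negative price. It lowers a flow $y_j>b_j$ towards the corner $b_j$, so $Y$ exists. The negative prices on $H$ add up to at least $-M$, so $E<0$ also shows that $H$ contains no backward move of an empty arc. Thus every decreasing flow starts positive and, since $0$ is a corner, stays nonnegative.

Sending flow around a cycle preserves the balances. No corner is crossed, so the cost changes by $YE<0$. The arc that determines $Y$ is available for deletion, and all arcs outside the new tree are non-free. ∎

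*Theorem 1.* Under the assumptions of Section 2, a state exists, and every state gives an extreme point $(x,y)$ of (1). From any state, and with any permitted choices, the algorithm never repeats a state and stops after finitely many steps. At the final state $(x,y)$ is optimal for (1), and $(\lambda,\mu)$ with $\mu_j=\max\{0,p_j\}$ is optimal for (2).

*Proof. Finiteness.* Outside $T$ each $y_j$ is $0$ or $b_j$. The balance equations then determine the flows on $T$, working from the leaves to the root. So there are finitely many states. A flow step lowers $F$, and a tree step keeps $F$ and lowers $\sum\lambda_i$. Hence no state recurs, and the algorithm stops.

*Optimality.* For the two moves of arc $j$, the stopping condition reads

$$f_j'(y_j-)\le p_j\le f_j'(y_j+).$$

It gives $p_j\le1/a_j$, so $(\lambda,\mu)$ is feasible. It also gives $p_j=1/a_j$ if $y_j>b_j$, $p_j\le0$ if $y_j<b_j$, and $p_j\ge0$ if $y_j>0$. These imply the three conditions (3).

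*Initial state.* Take a spanning tree directed away from the root. Put on each tree arc the total demand below it, and put zero on the other arcs.

*Extreme points.* Suppose $(x,y)$ is the midpoint of feasible points $(x',y')$ and $(x'',y'')$. For $j\notin T$ we have $x_j=0$, hence $x'_j=x''_j=0$. So $y'_j$ and $y''_j$ lie in $[0,b_j]$ and must equal its endpoint $y_j$. The balance equations give $y'=y''=y$. Then $x',x''\ge x$, which forces $x'=x''=x$. ∎

### 3.3 Relation to the original description

This subsection identifies the method of [1] as a special case of Theorem 1. It is not used in the proof.

We read [1] with the following corrections. The factor $a_j$ is removed from the potential constraints in its formulas (2) and (3), and its inequality (5) is reversed. In its formula (6), an arc with $y_j=b_j$ traversed forwards is always charged $1/a_j$, and resources are updated so that $x_j=f_j(y_j)$. Without these changes the dual solution or the updated plan can be infeasible.

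The states of [1] satisfy the additional condition that every empty tree arc points away from the root. In such a state no move down the tree is the backward move of an empty arc, and our potentials equal those of [1]. Moreover $|\lambda_u-\lambda_v|\le M$, so the backward move of an empty arc never has negative reduced price. Our stopping test is thus the test (4)–(5) of [1].

If $H$ contains the backward move of an empty arc, [1] sets $E=0$, while our $E$ is nonnegative. Otherwise the two values of $E$ agree. When $E<0$, the method of [1] makes our flow step with a particular choice of deleted arc. When $E\ge0$, it deletes the first non-free arc on the way up from $v$, which is our tree step. Every run of that method is therefore covered by Theorem 1.

The printed deletion rule omits the case in which, after a flow step, the only non-free arcs of $H$ are empty arcs on the way up from $v$. Theorem 1 allows any choice. A reader who wishes to retain the additional condition can use Cunningham's idea: walk around $H$ from its highest node in the direction of $e$, and delete the first empty arc, if there is one. The remaining empty arcs of $H$ come later and point against the walk, so they point away from the root in the new tree. Arcs off $H$ keep their orientation. A tree step also retains the condition, since it turns over only free arcs and $e$ is not the backward move of an empty arc.

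### 3.4 Arcs that cannot be expanded

Now allow $a_j\ge0$ in (1), and put $\Gamma_1=\{j:a_j>0\}$ and $\Gamma_2=\{j:a_j=0\}$. Choose $\delta>0$ with

$$\frac1\delta>\sum_{j\in\Gamma_1}\frac1{a_j}.$$

Following [1], form an *auxiliary problem* by replacing $a_j$ with $\delta$ on $\Gamma_2$. Theorem 1 applies to it.

*Theorem 2.* Let $(x^*,y^*)$ be any optimal solution of the auxiliary problem. If $x_k^*>0$ for some $k\in\Gamma_2$, the original problem is infeasible. Otherwise $(x^*,y^*)$ is optimal for the original problem.

*Proof.* Suppose that $x_k^*>0$ with $k\in\Gamma_2$, and that $(x,y)$ is feasible for the original problem. Then $y_k^*>b_k\ge y_k$. Select the forward move of each arc with $y_j>y_j^*$ and the backward move of each arc with $y_j<y_j^*$. The amounts $|y_j-y_j^*|$ form a positive circulation on the selected moves. So the backward move of $k$ lies on a simple cycle of selected moves: otherwise the set of nodes reachable from its end would have inflow but no outflow.

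Price this cycle at $y^*$ in the auxiliary problem. Its backward moves have $y_j^*>0$ and so have nonpositive prices, that of $k$ being $-1/\delta$. Its forward moves in $\Gamma_2$ have $y_j^*<y_j\le b_j$ and price zero. The total is at most $-1/\delta+\sum_{\Gamma_1}1/a_j<0$. Sending a small amount around the cycle gives a cheaper flow, a contradiction.

If $x^*$ vanishes on $\Gamma_2$, then $(x^*,y^*)$ is feasible for the original problem. It is optimal there because the auxiliary problem is a relaxation with the same objective. ∎

## 4 The problem with undefined factors

When capacities depend on finitely many scenarios, [1] applies Dantzig–Wolfe decomposition to the dual problem; see also [10]. We do not revisit that outer scheme. The method of potentials is used in it to solve the *block problem* for one scenario. This is problem (2), with $a_j>0$, in which the $b_j$ are replaced by numbers $\tilde b_j$ of either sign and $\lambda_i\ge0$ is required at the consumption nodes.

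*Statement 5.* Run the algorithm with $b_j=\max\{0,\tilde b_j\}$, obtaining $(\lambda,\mu)$. Put $\lambda_i^*=\max\{0,\lambda_i\}$. Put $\mu_j^*=1/a_j$ if $\tilde b_j<0$ and $\mu_j^*=\mu_j$ otherwise. Then $(\lambda^*,\mu^*)$ is optimal for the block problem.

*Proof.* The pair is feasible because $\lambda^*_{n_2(j)}-\lambda^*_{n_1(j)}\le\max\{0,p_j\}\le\mu_j^*$. Let $V$ be the optimal value of (2). On feasible pairs the block objective is at most

$$V+\sum_{j:\,\tilde b_j<0}|\tilde b_j|/a_j .$$

Our pair attains this bound, since $\lambda^*\ge\lambda$, $d\ge0$, and $\mu$ was changed only where $b_j=0$. ∎

## 5 Conclusion

The finiteness of the method of generalized potentials rests on one fact: tree paths from $v$ to nodes of $S$ are tight. If the entering move starts inside $S$, it closes a cycle of negative price. If it starts outside $S$, it provides a cheaper path to every node of $S$. With a finite price on backward moves of empty arcs, this reasoning applies to every state. Under the assumptions of Section 2, the initial state, the entering move and the non-free arc deleted in a flow step may therefore all be chosen arbitrarily. Like the result of [1], ours asserts finiteness and gives no polynomial bound on the number of steps.
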